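# Exactness of the Sparse Metric Formulation via a Single Edge

Claude

*Autonomous unpublished manuscript*

***Abstract*—The β-vertex disruptor problem measures the vulnerability of an undirected network by the fewest node failures that leave at most a fraction β of the node pairs connected. Dinh and Thai proved that a mixed integer program with only $O(mn)$ triangle inequalities solves this problem exactly. Their proof is an induction on shortest-path lengths in the residual network.**

**In this paper, we prove their theorem without induction or path lengths. The inequalities of their program, read with one misprint corrected, are selected according to a linear order of the nodes. We take the last node involved in an error, and one edge then gives a contradiction. The redundancy of the integrality constraints on the pair variables follows at once. The same choice of node, combined with shortest paths, also proves their theorem on the linear programming relaxation.**

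## I. INTRODUCTION

A communication network or a power grid can lose most of its connectivity when a few well-placed nodes fail together. Finding such nodes is the aim of the critical node problem [2] and of the β-vertex disruptor problem [3]. The standard integer programs for these problems have a triangle inequality for every triple of nodes, which limits them to small networks.

Dinh and Thai [1] introduced the *sparse metric* formulation. For each pair of nodes, it keeps only the triangle inequalities that pass through a neighbor of the endpoint of smaller degree. Their main theorem states that an optimal solution still gives a minimum β-vertex disruptor. They also show that the pair variables need not be integral, and that the linear programming (LP) bound does not weaken.

Related reductions are known for modularity maximization [4], graph partitioning [5], metric and cut polyhedra [6], and multicommodity flow [7]. A separate line of work discards triangle inequalities according to the objective coefficients; see [8]. The closest arguments to ours are the induction in [1], which is the simplest earlier proof of the theorem that we know, and the two arguments in [4]. One of the latter sums inequalities along a path. The other repeatedly enlarges a set of nodes at mutual distance zero, using an edge that leaves the set. Both are carried out in a larger formulation, which has inequalities at both endpoints of every pair.

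In this paper, we use a feature of the formulation that the proof in [1] ignores: the degree rule puts the nodes in a linear order. Consider the last node that has positive distance to some node of its own component. All such partners precede it, so all the inequalities needed for these pairs are present. One edge leaving the set of partners then finishes the proof. The use of a leaving edge is standard and appears in [4]. What we add is the choice of the last node, which makes one such edge sufficient.

**Organization.** Section II fixes the notation. Section III states the sparse formulation and gives the proofs. Section IV compares the new argument with the old one, and Section V concludes.

## II. PRELIMINARIES

Let $G=(V,E)$ be a simple undirected graph with $V=\{1,\dots,n\}$ and $m$ edges, and let $N(i)$ be the set of neighbors of $i$. For $D\subseteq V$, let $\mathcal P(G-D)$ be the number of unordered pairs of distinct nodes that lie in a common component of $G-D$. Given $0\le\beta\le1$, the set $D$ is a *β-vertex disruptor* if
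$$\mathcal P(G-D)\le\beta\binom n2 .$$

The program $\mathrm{IP}_{vd}$ of [1] has a variable $s_i$ for the removal of node $i$, and a variable $d_{ij}=d_{ji}$ for the separation of each pair of distinct nodes. We put $d_{ii}=0$.

$$
\begin{aligned}
\text{minimize}\quad & \textstyle\sum_i s_i && &(1)\\
\text{subject to}\quad & d_{ij}\le s_i+s_j, && ij\in E, &(2)\\
& d_{ij}\le d_{ik}+d_{kj}, && i,j,k\in V, &(3)\\
& \textstyle\sum_{i<j}d_{ij}\ge(1-\beta)\binom n2, && &(4)\\
& s_i\le d_{ij}, && i\ne j, &(5)\\
& s_i,\ d_{ij}\in\{0,1\}. && &(6)
\end{aligned}
$$

We write $\mathbf 1_D$ for the indicator vector of $D$. The LP relaxation of a program allows every variable to range over $[0,1]$.

## III. EXACTNESS OF THE FORMULATION

### A. Sparse Metric

In [1], the inequality $d_{ij}\le d_{ik}+d_{kj}$ is kept for $k\in N_{\min}(i,j)$. This set is $N(i)\setminus\{j\}$ if $\deg i<\deg j$, and $N(j)\setminus\{i\}$ otherwise. The pairs are counted there as $i<j$, so a tie selects the endpoint with the larger label.

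Renumber the nodes by nondecreasing degree, breaking ties by decreasing old label. The selected endpoint of every pair is now the smaller one. Thus the sparse program $\mathrm{MIP}_{vd}$ is obtained from $\mathrm{IP}_{vd}$ by replacing (3) and (6) with

$$
\begin{aligned}
& d_{ij}\le d_{ik}+d_{kj}, && i<j,\ k\in N(i), &(7)\\
& s_i\in\{0,1\},\quad d_{ij}\in[0,1]. && &(8)
\end{aligned}
$$

Allowing $k=j$ in (7) adds only the trivial inequality $d_{ij}\le d_{ij}$.

Our proofs work for every numbering of the nodes. They also apply unchanged if further inequalities from (3) are added, since the solutions we construct satisfy all of (3). In particular, they cover the reading of [1] in which the rule is applied to all ordered pairs.

*Remark (a misprint).* Display (7) of [1] is printed as $d_{ij}+d_{jk}\ge d_{ik}$, whereas the proof there uses the form given above. The correction is necessary. On the path $a,c,b$ with $\beta=2/3$, the point $s=0$, $d_{ab}=1$, $d_{ac}=d_{cb}=0$ satisfies the printed program, but the empty set is not a disruptor.

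We show the following.

- Every disruptor gives an integral feasible solution (Proposition 1).
- Every feasible solution gives a disruptor, so $\mathrm{MIP}_{vd}$ is exact (Theorem 1).
- An optimal solution of the sparse LP relaxation yields one of the full LP relaxation (Theorem 2).

### B. Integral Solutions

The first statement is the routine direction, also observed in [1].

**Proposition 1:** *If $D$ is a β-vertex disruptor, then $\mathrm{IP}_{vd}$, and hence $\mathrm{MIP}_{vd}$, has an integral feasible solution with $s=\mathbf 1_D$.*

*Proof:* Partition $V$ into the components of $G-D$ and the singletons of $D$. Set $d_{ij}=0$ within a part and $d_{ij}=1$ between parts. Every partition gives (3). An edge that avoids $D$ lies within a part, which gives (2), and the singletons give (5). Finally, $\sum_{i<j}d_{ij}=\binom n2-\mathcal P(G-D)$ gives (4). ∎

**Theorem 1:** *For every $G$, every numbering of its nodes and every $\beta\in[0,1]$, a set $D$ is a β-vertex disruptor if and only if $\mathrm{MIP}_{vd}$ has a feasible solution with $s=\mathbf 1_D$. In particular, for every optimal solution, $\{i\mid s_i=1\}$ is a minimum β-vertex disruptor.*

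*Proof:* One direction is Proposition 1. For the other, let $(\mathbf 1_D,d)$ be feasible and let $C$ be a component of $G-D$. We claim that $d$ vanishes on all pairs in $C$.

If not, let $j$ be the largest node of $C$ for which
$$U=\{i\in C\mid d_{ij}>0\}$$
is nonempty. Since $d$ is symmetric and $d_{jj}=0$, every node of $U$ is smaller than $j$. Since $C$ is connected and $j\notin U$, some edge $ik$ has $i\in U$ and $k\in C\setminus U$. Then (7) and (2) give the contradiction
$$0<d_{ij}\le d_{ik}+d_{kj}\le s_i+s_k+0=0 .$$

So $d_{ij}=0$ on the $\mathcal P(G-D)$ connected pairs, and $d_{ij}\le1$ on the others. By (4), $(1-\beta)\binom n2\le\binom n2-\mathcal P(G-D)$, and $D$ is a β-vertex disruptor. The last assertion follows because the objective value is $|D|$. ∎

Theorem 1 followed by Proposition 1 turns any feasible solution into an integral one with the same $s$. This recovers the integrality statement [1, Proposition 1] without a rounding argument. Since Theorem 1 describes all feasible vectors $s$, it also covers arbitrary node costs.

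### C. Fractional Solutions

The next result is Theorem 2 of [1], and the construction of $d^*$ is taken from there. The choice of the last node again replaces the induction.

**Theorem 2:** *Let $(s,d)$ be an optimal solution of the LP relaxation of $\mathrm{MIP}_{vd}$. Give each edge $uv$ the length $d_{uv}$, and let $\rho_{ij}\in[0,\infty]$ be the resulting distance in $G$. Put $d^*_{ij}=\min\{1,\rho_{ij}\}$. Then $(s,d^*)$ is an optimal solution of the LP relaxation of $\mathrm{IP}_{vd}$, and $d^*$ can be computed from $d$ in $O(mn+n^2\log n)$ time.*

*Proof:* We first show that $d\le\rho$. If not, let $j$ be the largest node for which
$$U=\{i\mid d_{ij}>\rho_{ij}\}$$
is nonempty. By symmetry and $d_{jj}=\rho_{jj}=0$, every node of $U$ is smaller than $j$. A node of $U$ is at finite distance from $j$, and a shortest path from it to $j$ contains a step from some $i\in U$ to some $k\notin U$. By (7),
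$$d_{ij}\le d_{ik}+d_{kj}\le d_{ik}+\rho_{kj}=\rho_{ij},$$
which contradicts $i\in U$.

Hence $d\le d^*\le1$, so (4) and (5) pass from $d$ to $d^*$. On an edge $uv$ we have $d^*_{uv}\le d_{uv}$, which gives (2). The triangle inequality holds for $\rho$ and survives truncation at 1, which gives (3). Thus $(s,d^*)$ is feasible for the full LP and attains the optimal value of the sparse LP. The sparse LP is a relaxation of the full one, so $(s,d^*)$ is optimal.

With nonnegative lengths, all distances from one node can be computed in $O(m+n\log n)$ time [9]. Doing this for each node gives the stated bound. ∎

## IV. COMPARISON WITH THE EARLIER PROOF

Table I lists what each proof of Theorem 1 requires.

| | Proof in [1] | Section III-B |
|---|---|---|
| Auxiliary quantity | Hop distance of each pair in $G-D$ | None beyond the node labels |
| Structure | Induction, with a basis and a step | One extremal choice |
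| Graph facts | $N_{\min}(i,j)$ separates a nonadjacent pair; a shortest path splits into shorter ones | An edge leaves each nonempty proper subset of a component |
| Endpoint selected by (7) | Either end of the path | Always the node in $U$ |
| Integrality of $d$ | Separate rounding proof | Immediate consequence |

TABLE I: Ingredients of the two proofs of Theorem 1

The earlier proof is already short, and the saving lies mainly in these ingredients. That proof can be rewritten as a minimal counterexample, but it then still needs the distances, a shortest path, and a step from whichever end the formulation selects.

The induction does have one advantage outside the theorem considered here. It allows the endpoint to be selected arbitrarily for each pair. Our argument needs the selection to follow a linear order, as it does in $\mathrm{MIP}_{vd}$.

## V. CONCLUSION

We have reproved the exactness of the sparse metric formulation using one extremal node, one edge and one triangle inequality. The same choice of node shows that the LP bound is preserved. Both results hold for any linear order of the nodes, and the degree order serves only to keep the number of constraints small.
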